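\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Curvature Criteria for Stability]
{Necessary and Sufficient Curvature Criteria for Stability of Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Sun, Cao and Zhang gave sufficient conditions, in terms of the torsion of the trajectories, for the stability of $\dot r(t)=Ar(t)$ with $A$ invertible. We extend their stability condition to every curvature $\kappa_i$, with invertibility replaced by the necessary condition $\rank A^2=\rank A$. We then obtain criteria that are both necessary and sufficient. Suppose that a generic trajectory spans an affine subspace of dimension $d\geqslant2$. We show that
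(1) the growth of the curvatures of one generic trajectory as $t\to\pm\infty$ decides stability, and for invertible $A$ the growth of the first $\lceil d/2\rceil$ curvatures suffices, this number being optimal;
(2) if $A$ is invertible, $i<d$ and $i\neq2$, then for almost every initial value the single function $\kappa_i(t)$ decides both stability and asymptotic stability;
(3) for the torsion $\kappa_2(t)$, no measurable criterion of this kind is valid for all invertible $n\times n$ matrices with $d\geqslant3$, whatever $n\geqslant3$ is.
\end{abstract}

\keywords{linear systems, stability, asymptotic stability, higher curvatures, torsion}
\subjclass[2020]{53A04, 93C05, 93D05, 93D20}

\maketitle

\section{Introduction}

The stability of a linear system $\dot r(t)=Ar(t)$ is usually read from the matrix $A$. A geometric alternative is to read it from the curvatures $\kappa_1(t),\kappa_2(t),\dots$ of the trajectories, where $\kappa=\kappa_1$ is the ordinary curvature and $\tau=\kappa_2$ is the torsion.

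Wang et al.\ began this study in dimensions two and three \cite{Wang}, and treated the first curvature in dimension $n$ in \cite{Wang2}. The closest work to ours is that of Wang, Sun, Cao and Zhang \cite{Wang3}. For invertible $A$, they proved that the zero solution is stable if $\tau(t)\not\to0$ as $t\to+\infty$ on a set of initial values of positive measure, and asymptotically stable if $\tau(t)\to+\infty$ on such a set. They treated $\kappa_i$ with $i\geqslant3$ when $A$ is similar to a real diagonal matrix. These conditions are not necessary, since all the curvatures of an asymptotically stable system may tend to zero.

In this paper we cover all curvatures and all matrices, and we find conditions that are necessary as well as sufficient. Throughout, $A$ is an $n\times n$ real matrix and $r(t)=\e^{tA}r(0)$ for $t\in\R$. Let
\[
\mu(z)=\prod_j(z-\lambda_j)^{n_j}\qquad(\lambda_j\ \text{distinct})
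\]
be the monic polynomial of least degree with $\mu(A)\dot r(0)=0$. Its degree $d$ is the dimension of the affine hull of the trajectory. The curvatures $\kappa_1,\dots,\kappa_{d-1}$ are positive, and we put $\kappa_i\equiv0$ for $i\geqslant d$. We order $\R^2$ lexicographically and arrange the $d$ pairs
\begin{equation}\label{eq pairs}
(\mathrm{Re}\,\lambda_j,\ n_j+1-2h)\qquad(1\leqslant h\leqslant n_j)
\end{equation}
as $\chi_1\geqslant\chi_2\geqslant\dots\geqslant\chi_d$, where $\chi_k=(a_k,\nu_k)$. The first theorem gives the exact size of each curvature.

\begin{thm}\label{thm order}
For every $A$, every $r(0)$ and $1\leqslant i\leqslant d-1$, we have
\[
\kappa_i(t)=\e^{(a_{i+1}-a_i-a_1)t}\,t^{\nu_{i+1}-\nu_i-\nu_1}\bigl(\Phi_i(t)+O(1/t)\bigr)\qquad(t\to+\infty),
\]
where $\Phi_i$ lies between two positive constants, and $\Phi_i^2$ is a quotient of trigonometric polynomials with real frequencies. Thus $\kappa_i(t)$ tends to $0$, stays between two positive constants, or tends to $+\infty$, according as $\chi_{i+1}$ is less than, equal to, or greater than $\chi_1+\chi_i$.
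\end{thm}

Call a set $E\subseteq\R^n$ \emph{determining} if every real polynomial $p$ such that $p(A)$ vanishes on $E$ satisfies $p(A)=0$. Any basis and any set of positive measure is determining. Let $S$ be the set of vectors $x$ for which $\{x\}$ is determining. Its complement is a finite union of proper subspaces. The next theorem contains Theorems 1.1 and 1.2 of \cite{Wang3}.

\begin{thm}\label{thm sufficient}
Let $A$ be arbitrary and let $E$ be determining.
\par
$(1)$ If for each $r(0)\in E$ some curvature does not tend to $0$ as $t\to+\infty$, then the zero solution is stable if and only if $\rank A^2=\rank A$.
\par
$(2)$ If for each $r(0)\in E$ some curvature is unbounded on $[0,+\infty)$, then the zero solution is stable and every solution converges. If $A$ is also invertible, then the zero solution is asymptotically stable.
\end{thm}

A converse becomes possible when both ends of the trajectory are used. For $d\geqslant2$, put $l=\lfloor d/2\rfloor$, $m=\lceil d/2\rceil$, and
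\begin{equation}\label{eq K}
K(t)=\left(\frac{\kappa_l(t)}{\kappa_m(-t)}\right)^{m}\ \prod_{i=1}^{l}\kappa_i(t)\prod_{i=1}^{m-1}\kappa_i(-t).
\end{equation}
For instance, $K(t)=\kappa^3(t)\kappa(-t)/\tau^2(-t)$ when $d=3$.

\begin{thm}\label{thm iff}
Let $A$ be arbitrary, let $r(0)\in S$, and suppose that $d\geqslant2$. Let $s$ be the least index with $\kappa_s(t)\to0$. All limits are taken as $t\to+\infty$.
\par
$(1)$ The zero solution is stable if and only if either $K(t)\to+\infty$, or $K(t)$ stays between two positive constants for $t\geqslant0$ and $s$ is even.
\par
$(2)$ If $A$ is invertible, then the zero solution is stable if and only if $K(t)\not\to0$, and asymptotically stable if and only if $K(t)\to+\infty$.
\end{thm}

The growth orders of fewer than $\lceil d/2\rceil$ curvatures do not suffice, and neither do those of all the curvatures at $+\infty$ alone (Proposition \ref{prop optimal}). The whole function $\kappa_i(t)$ carries more information than its growth. Indeed, $\kappa_i^2$ extends to a meromorphic function on $\C$, and for $i\neq2$ the speed can be recovered with the help of its poles.

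\begin{thm}\label{thm single}
Let $i\neq2$, and let $A$ be any matrix for which some trajectory has $\kappa_i\not\equiv0$. For almost every $r(0)$, the positive multiples of $\|\dot r(t)\|^2$, continued to $\C$, are exactly the entire functions $f$ of exponential type, positive on $\R$, such that
\par
$(\mathrm a)$ the zeros of $f$ are simple and are exactly the poles of $\kappa_i^2$ of odd order;
\par
$(\mathrm b)$ $(z-z_0)^2f(z)\kappa_i^2(z)\to-1/4$ as $z\to z_0$, at every pole $z_0$ of $f\kappa_i^2$;
\par
$(\mathrm c)$ $f\kappa_i^2$ is bounded on $\R$.
\par\noindent
If $A$ is invertible, then for almost every $r(0)$ and any such $f$, the zero solution is stable if and only if $f$ is bounded on $[0,+\infty)$, and asymptotically stable if and only if $f(t)\to0$ as $t\to+\infty$.
\end{thm}

The torsion is a true exception. Give $C(\R)$ the topology of locally uniform convergence. We say that $\kappa_i$ \emph{decides stability in dimension $n$} if there is a Borel set $\mathcal P\subseteq C(\R)$ with the following property: for every invertible $n\times n$ matrix $A$ having a trajectory with $\kappa_i\not\equiv0$, and for almost every $r(0)$, the zero solution is stable if and only if $\kappa_i\in\mathcal P$.

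\begin{thm}\label{thm torsion}
Let $1\leqslant i\leqslant n-1$. Then $\kappa_i$ decides stability in dimension $n$ if and only if $i\neq2$.
\end{thm}

Two of our tools come from other subjects. The products $\|\dot r\|\kappa_i$ are the subdiagonal entries of the Hessenberg matrix that the Arnoldi process builds from $A$ and $\dot r(t)$. For symmetric $A$ their asymptotics are those of the Toda lattice, found by Moser \cite{Moser}. The discrete-time problem, including multiple eigenvalues and eigenvalues of equal modulus, was analysed by Parlett \cite{Parlett} for the QR algorithm. Theorem \ref{thm order} is a continuous-time counterpart of that analysis, and its method of dominant minors is classical. Likewise, identity \eqref{eq Jacobi} below is a form of the bilinear Toda equation; see \cite{Miura} for its relation to the Arnoldi process. Our contribution lies in the stability criteria and their sharpness.

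Section \ref{sec prelim} collects known facts, and Section \ref{sec order} proves Theorem \ref{thm order}. Theorems \ref{thm sufficient} and \ref{thm iff} are deduced in Section \ref{sec stability}. Sections \ref{sec single} and \ref{sec torsion} contain the proofs of Theorems \ref{thm single} and \ref{thm torsion}. Examples follow in Section \ref{sec examples}, and closing remarks in Section \ref{sec conclusion}.

\section{Preliminaries}\label{sec prelim}

For $x,y\in\C^n$ we write $\langle x,y\rangle=x^{\T}y$. This form is bilinear, not Hermitian. For a positive function $g$, we write $\ord g=(a,\nu)$ if $g(t)\e^{-at}t^{-\nu}$ lies between two positive constants for all large $t>0$. Orders add under multiplication. The function $g$ tends to $0$, stays between positive constants, or tends to $+\infty$, according as $\ord g$ is less than, equal to, or greater than $0=(0,0)$.

\subsection{Stability and Minimal Polynomials}

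Let $\mu_A$ be the minimal polynomial of $A$.

\begin{prop}[\cite{Chen}]\label{prop stable}
The zero solution is stable exactly when all roots of $\mu_A$ satisfy $\mathrm{Re}\,\lambda\leqslant0$ and those with $\mathrm{Re}\,\lambda=0$ are simple. It is asymptotically stable exactly when all roots satisfy $\mathrm{Re}\,\lambda<0$.
\end{prop}

The complement of $S$ is the union of the kernels of $(\mu_A/q)(A)$, where $q$ runs over the irreducible real factors of $\mu_A$. If $r(0)\in S$, then $p(A)\dot r(0)=0$ holds exactly when $\mu_A$ divides $zp(z)$. Hence, for $r(0)\in S$,
\begin{equation}\label{eq mu}
\mu_A=\mu\quad\text{if $A$ is invertible},\qquad \mu_A=z\mu\quad\text{otherwise}.
\end{equation}
In particular $d$ is constant on $S$, where it takes its largest value.

\subsection{Curvatures and Gram Determinants}

For $z\in\C$, put $D_0=1$ and
\[
D_k(z)=\det\bigl(\langle r^{(\alpha)}(z),r^{(\beta)}(z)\rangle\bigr)_{1\leqslant\alpha,\beta\leqslant k}.
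\]
These are entire functions of exponential type. For real $t$ we have $D_k=V_k^2$, where $V_k(t)=\|\dot r(t)\wedge\dots\wedge r^{(k)}(t)\|$. Since $r^{(\alpha)}(t)=\e^{tA}A^{\alpha-1}\dot r(0)$, the volume $V_k$ is positive for $k\leqslant d$ and zero for $k>d$.

\begin{prop}[\cite{Gluck}]
For $1\leqslant i\leqslant d-1$,
\begin{equation}\label{eq Gluck}
\kappa_i=\frac{V_{i-1}V_{i+1}}{V_1V_i^2},\qquad\text{that is,}\qquad D_1\kappa_i^2=\frac{D_{i-1}D_{i+1}}{D_i^2}.
\end{equation}
\end{prop}

\subsection{Two Factorization Theorems}

\begin{prop}[Hadamard, see \cite{Boas}]\label{prop Hadamard}
If $g$ is entire of exponential type and $g(0)\neq0$, then $g(z)=g(0)\e^{bz}\prod_k(1-z/z_k)\e^{z/z_k}$ for some $b\in\C$, where the $z_k$ are the zeros of $g$ listed with multiplicity.
\end{prop}

\begin{prop}[\cite{Nagata}]\label{prop Nagata}
If $d\geqslant5$, then $\R[x_1,\dots,x_d]/(x_1^2+\dots+x_d^2)$ is a unique factorization domain.
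\end{prop}

\section{Growth of the Curvatures}\label{sec order}

By \eqref{eq Gluck}, Theorem \ref{thm order} follows from the next proposition, with $\Phi_i=F_{i-1}F_{i+1}/(F_1F_i^2)$ and $F_0=1$.

\begin{prop}\label{prop V}
For $1\leqslant k\leqslant d$,
\[
V_k(t)=\e^{(a_1+\dots+a_k)t}\,t^{\nu_1+\dots+\nu_k}\bigl(F_k(t)+O(1/t)\bigr)\qquad(t\to+\infty),
\]
where $F_k$ lies between two positive constants and $F_k^2$ is a trigonometric polynomial.
\end{prop}

\begin{proof}
Let $U$ be the real span of the vectors $A^h\dot r(0)$, $h\geqslant0$. The map $p(A)\dot r(0)\mapsto p$ identifies its complexification with
\begin{equation}\label{eq algebra}
\C[z]/(\mu)=\bigoplus_j\C[z]/\bigl((z-\lambda_j)^{n_j}\bigr),
\end{equation}
and $A$ becomes multiplication by $z$. Let $e_{j,h}$ $(0\leqslant h<n_j)$ be the element $(z-\lambda_j)^h$ of the $j$th summand. Then
\begin{equation}\label{eq exp}
\e^{tA}e_{j,h}=\e^{\lambda_jt}\sum_{h\leqslant h'<n_j}\frac{t^{h'-h}}{(h'-h)!}\,e_{j,h'}.
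\end{equation}

A wedge product of $k$ distinct basis vectors has \emph{type} $\kk=(k_j)$ if it has $k_j$ factors from the $j$th summand. Its \emph{height} is the sum of the second indices of its factors. Each type has a unique lowest product $e^-_{\kk}$, which uses $0\leqslant h<k_j$, and a unique highest product $e^+_{\kk}$, which uses $n_j-k_j\leqslant h<n_j$. Their heights differ by
\[
N(\kk)=\sum_jk_j(n_j-k_j).
\]
By \eqref{eq exp}, the $k$th exterior power of $\e^{tA}$ preserves types. Its matrix entry between two products of type $\kk$ is a constant times $\e^{t\sum k_j\lambda_j}t^{\delta}$, where $\delta$ is the gain in height. For the entry from $e^-_{\kk}$ to $e^+_{\kk}$, the constant is
\[
\prod_j\det\left(\frac1{(n_j-k_j+\alpha-\beta)!}\right)_{0\leqslant\alpha,\beta<k_j}
=\prod_j\prod_{\alpha=0}^{k_j-1}\frac{\alpha!}{(n_j-k_j+\alpha)!}\neq0,
\]
where $1/h!=0$ for $h<0$. To evaluate the determinant, multiply row $\alpha$ by $x_\alpha!$, where $x_\alpha=n_j-k_j+\alpha$. Column $\beta$ then consists of the values at the $x_\alpha$ of a monic polynomial of degree $\beta$, so we get a Vandermonde determinant.

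The coefficient of $e^-_{\kk}$ in $1\wedge z\wedge\dots\wedge z^{k-1}$ is also nonzero. It is the determinant of the map sending a polynomial of degree less than $k$ to its first $k_j$ Taylor coefficients at each $\lambda_j$, and this map is injective. Therefore
\begin{equation}\label{eq wedge}
\dot r(t)\wedge\dots\wedge r^{(k)}(t)=\sum_{\kk}\e^{t\sum k_j\lambda_j}\,t^{N(\kk)}\bigl(c_{\kk}e^+_{\kk}+O(1/t)\bigr),\qquad c_{\kk}\neq0.
\end{equation}

Now observe that
\[
\Bigl(\sum_jk_j\mathrm{Re}\,\lambda_j,\ N(\kk)\Bigr)=\sum_j\sum_{h=1}^{k_j}(\mathrm{Re}\,\lambda_j,\ n_j+1-2h).
\]
For each $j$, the pairs \eqref{eq pairs} decrease strictly with $h$. So any choice of the $k$ largest pairs takes an initial segment for each $j$, and the maximum of the last sum over all types is $\chi_1+\dots+\chi_k$. The terms of \eqref{eq wedge} that do not attain this maximum are smaller by a factor $O(1/t)$. This gives the formula with
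\[
F_k(t)=\Bigl\|\sum_{\kk\ \text{maximal}}c_{\kk}\,\e^{\sqrt{-1}\,t\sum k_j\mathrm{Im}\,\lambda_j}\,e^+_{\kk}\Bigr\|,
\]
where the norm is the Hermitian one. The vectors $e^+_{\kk}$ are linearly independent, and their coefficients have constant nonzero moduli. Hence $F_k$ lies between two positive constants.
\end{proof}

The curve $r(-t)$ is a trajectory for the matrix $-A$. The numbers $n_j+1-2h$ are symmetric about $0$, so its pairs are $-\chi_d\geqslant\dots\geqslant-\chi_1$. We therefore have
\begin{align}
\ord V_k(t)&=\chi_1+\dots+\chi_k, & \ord V_k(-t)&=-\chi_d-\dots-\chi_{d+1-k},\label{eq ordV}\\
\ord\kappa_i(t)&=\chi_{i+1}-\chi_i-\chi_1, & \ord\kappa_i(-t)&=\chi_{d+1-i}-\chi_{d-i}+\chi_d.\label{eq ordk}
\end{align}
The same symmetry shows that $\nu_1\geqslant0\geqslant\nu_d$.

\section{Relationship Between Growth and Stability}\label{sec stability}

In this section we prove Theorems \ref{thm sufficient} and \ref{thm iff}, and show that the latter uses as few growth orders as possible. Two facts follow directly from \eqref{eq pairs}:
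\begin{itemize}
\item[(i)] $\chi_1<0$ if and only if all roots of $\mu$ have negative real part;
\item[(ii)] $\chi_1\leqslant0$ if and only if all roots of $\mu$ have nonpositive real part and those on the imaginary axis are simple.
\end{itemize}

\subsection{Proof of Theorem \ref{thm sufficient}}

Let $\mu_E$ be the least common multiple of the polynomials $\mu$ for $r(0)\in E$. The matrix $A\mu_E(A)$ vanishes on $E$, so $\mu_A$ divides $z\mu_E$. By \eqref{eq ordk}, we have $\ord\kappa_i\leqslant-\chi_1$ for every $i<d$.

In case (1), it follows that $\chi_1\leqslant0$ for each $r(0)\in E$. Then $\mu_E$ has the property in (ii). By Proposition \ref{prop stable}, the zero solution is stable exactly when $0$ is not a multiple root of $\mu_A$, that is, when $\rank A^2=\rank A$.

In case (2), it follows that $\chi_1<0$ for each $r(0)\in E$. By (i), all roots of $\mu_A$ have negative real part, except possibly for a simple root at $0$. Hence $\e^{tA}$ converges as $t\to+\infty$, and the limit is zero if $A$ is invertible.\qed

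\subsection{Proof of Theorem \ref{thm iff}}

Since $l+m=d$, formula \eqref{eq ordk} shows that the three factors in \eqref{eq K} have the orders
\[
-m(\chi_1+\chi_d),\qquad \chi_{l+1}-(l+1)\chi_1,\qquad m\chi_d-\chi_{l+1}.
\]
Adding them gives
\begin{equation}\label{eq ordK}
\ord K=-(d+1)\chi_1.
\end{equation}
Part (2) follows from \eqref{eq mu}, (i), (ii) and Proposition \ref{prop stable}.

For arbitrary $A$, \eqref{eq mu} shows that the zero solution is stable if and only if $\chi_1\leqslant0$ and $\mu(0)\neq0$. This holds when $\chi_1<0$ and fails when $\chi_1>0$. Suppose that $\chi_1=0$, and let $s'$ be the number of roots of $\mu$ on the imaginary axis. Then $\chi_1=\dots=\chi_{s'}=0$, and any further pairs are negative. Thus $\kappa_i$ has order $0$ for $i<s'$, while $\kappa_{s'}$ has negative order or vanishes identically. Hence $s=s'$. The nonzero imaginary roots occur in conjugate pairs, so $\mu(0)\neq0$ exactly when $s$ is even. This proves (1).\qed

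\subsection{The Number of Curvatures}

The function $K$ involves $d$ of the $2(d-1)$ functions $\kappa_i(t)$ and $\kappa_i(-t)$. The orders of any $d-1$ of them are not enough.

\begin{prop}\label{prop optimal}
Let $I^+,I^-\subseteq\{1,\dots,d-1\}$ with $|I^+|+|I^-|\leqslant d-1$. There are two invertible diagonal $d\times d$ matrices, one asymptotically stable and one unstable, whose trajectories from $S$ have the same $\ord\kappa_i(t)$ for $i\in I^+$ and the same $\ord\kappa_i(-t)$ for $i\in I^-$.
\end{prop}

\begin{proof}
Put $J=\{d-i: i\in I^-\}$. We construct $x\in\R^d$ with $x_1>0$ and
\[
x_{j+1}-x_j=x_1\quad(j\in I^+),\qquad x_{j+1}-x_j=-x_d\quad(j\in J).
\]
If some $j_0\in\{1,\dots,d-1\}$ lies outside $I^+\cup J$, take $x_k=k$ for $k\leqslant j_0$ and $x_k=k-d-1$ for $k>j_0$. Otherwise $I^+$ and $J$ partition $\{1,\dots,d-1\}$. With $p=|I^+|$, take $x_1=d-p$, and let the increments be $d-p$ on $I^+$ and $-(p+1)$ on $J$. Then $x_d=p+1$, as required.

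For small $\varepsilon>0$, consider the two diagonal matrices with entries $1-k\pm\varepsilon x_k$ $(1\leqslant k\leqslant d)$. The entries are nonzero and strictly decreasing, and the largest is $\pm\varepsilon x_1$. By \eqref{eq ordk}, the specified orders do not depend on the sign.
\end{proof}

In particular, we may take $I^+=I^-$ with fewer than $\lceil d/2\rceil$ elements, or $I^+=\{1,\dots,d-1\}$ and $I^-=\emptyset$.

\section{Stability from a Single Curvature}\label{sec single}

In this section we prove Theorem \ref{thm single}. The main task is to rule out cancellation between the numerator and the denominator of $\kappa_i^2$ at complex times. This must be done for every matrix $A$, since only the initial value is assumed to be generic.

\begin{defn}
A trajectory is \emph{regular} if
\par
(R1) all zeros of $D_1,\dots,D_{d-1}$ in $\C$ are simple;
\par
(R2) when $d\geqslant5$, the function $D_1$ has no zero in common with any of $D_3,\dots,D_{d-1}$.
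\end{defn}

\begin{prop}\label{prop regular}
For every $A$, almost every initial value gives a regular trajectory.
\end{prop}

\subsection{The Polynomials $P_k$}\label{subsec P}

In this subsection $A$ is a real $d\times d$ matrix, $d\geqslant2$, whose minimal polynomial $\mu$ has degree $d$. For $x\in\C^d$ put
\[
P_k(x)=\det\bigl(\langle A^\alpha x,A^\beta x\rangle\bigr)_{0\leqslant\alpha,\beta<k},
\]
so that $D_k(z)=P_k(\e^{zA}\dot r(0))$. Let $G$ be the set of cyclic vectors, namely those $x$ for which $x,Ax,\dots,A^{d-1}x$ is a basis of $\C^d$. A real cyclic vector identifies $\C^d$ with the algebra \eqref{eq algebra}, and $\R^d$ with the classes of real polynomials. The set $G$ becomes the group of units. Multiplication by $x$ has determinant $\prod_jx(\lambda_j)^{n_j}$, so
\begin{equation}\label{eq Pd}
P_d(x)=C\prod_jx(\lambda_j)^{2n_j},\qquad C>0.
\end{equation}
Thus $P_d$ is a product of linear forms, and $G=\{P_d\neq0\}$. Recall also that a quadratic form of rank at least $3$ is irreducible over $\C$.

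\begin{lem}\label{lem reduced}
Let $1\leqslant k\leqslant d-1$, and let $H$ be an irreducible complex factor of $P_k$ whose zero set $Y$ meets $G$. Then $H^2$ does not divide $P_k$.
\end{lem}

\begin{proof}
Regard the Gram matrix as the bilinear form $\Gamma_x(p,q)=\langle p(A)x,q(A)x\rangle$ on polynomials of degree less than $k$. Choose a smooth point $x$ of $Y$, lying in $G$, near which the rank of $\Gamma$ is constant on $Y$. Let $N\neq0$ be the kernel of $\Gamma_x$. For $q\in N$, define the linear form
\[
L_q(y)=\langle q(A)x,q(A)y\rangle.
\]

We claim that $L_q\neq0$ if $q\neq0$. Otherwise the nonzero vector $q(A)x$ is orthogonal to the image of $q(A)$. It is also orthogonal to $x,\dots,A^{k-1}x$, because $q\in N$. Every vector has the form $p(A)x$, and division of $p$ by $q$ shows that these $k$ vectors and the image of $q(A)$ together span $\C^d$. This contradiction proves the claim.

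By constancy of the rank, each $q\in N$ extends to a holomorphic family $q_y\in\ker\Gamma_y$, for $y\in Y$ near $x$. Differentiating $\Gamma_y(q_y,q_y)=0$ at $x$ shows that $L_q$ vanishes on the hyperplane $T_xY$. Fix $v\notin T_xY$. By the claim, the quadratic form $q\mapsto L_q(v)$ has no nontrivial zero on the complex space $N$. Hence $\dim N=1$.

If $q$ spans $N$, the adjugate of $\Gamma_x$ is a nonzero multiple of $qq^{\T}$. So the differential of $P_k$ at $x$ is a nonzero multiple of $L_q$. It would vanish if $H^2$ divided $P_k$.
\end{proof}

\begin{lem}\label{lem coprime}
Suppose that $d\geqslant5$ and that $A+A^{\T}$ is not a scalar matrix. Then $P_1$ does not divide $P_k$ for $3\leqslant k\leqslant d-1$.
\end{lem}

\begin{proof}
Assume that $P_1$ divides $P_k$. If $q$ is a real monic factor of $\mu$, then $\ker q(A)$ is a real invariant subspace of dimension $\deg q$, on which $A$ has minimal polynomial $q$. The divisibility persists on this subspace.

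\smallskip
(a) Suppose that $\mu$ has a real factor of degree $k$. On the corresponding subspace, $P_k$ is a nonzero product of linear forms by \eqref{eq Pd}, while $P_1$ is an irreducible quadratic form. This is a contradiction.

If $\mu$ has no such factor, then $k$ is odd and $\mu$ has no real root. We separate $k\geqslant5$ from $k=3$.

\smallskip
(b) Suppose that $k\geqslant5$ is odd and $\mu$ has no real root. Passing to a factor of degree $k+1$, we may assume that $d=k+1\geqslant6$. The hypothesis on $A+A^{\T}$ is not used in this case.

For $y\in\C[z]/(\mu)$, let $\varphi(y)$ be the coefficient of $z^{d-1}$ in its representative of degree less than $d$. The pairing $\varphi(vy)$ is real and nondegenerate, so $\varphi(vy)=\langle Mv,y\rangle$ for an invertible real matrix $M$. The form $Q(v)=\langle Mv,Mv\rangle$ is positive definite on $\R^d$. For $x\in G$, the last vector of the basis dual to $x,zx,\dots,z^{d-1}x$ is $Mx^{-1}$. The Gram matrices of dual bases are inverse to each other, so
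\begin{equation}\label{eq inverse}
P_{d-1}(x)=P_d(x)\,Q(x^{-1}).
\end{equation}

Since $Q$ is irreducible and inversion is an automorphism of the variety $G$, the hypersurface $\{P_{d-1}=0\}\cap G$ is irreducible. It therefore equals $\{P_1=0\}\cap G$. By Lemma \ref{lem reduced}, $P_1$ occurs once in $P_{d-1}$, and every other irreducible factor is a multiple of one of the linear forms $x(\lambda_j)$. By \eqref{eq Pd} and \eqref{eq inverse}, there are integers $\gamma_j$ and a constant $C'\neq0$ with
\begin{equation}\label{eq monomial}
Q(x^{-1})=C'P_1(x)\prod_jx(\lambda_j)^{-\gamma_j}.
\end{equation}
Homogeneity gives $\sum_j\gamma_j=4$.

Fix a conjugate pair $\lambda_j,\lambda_{j'}$. Put $q=(z-\lambda_j)(z-\lambda_{j'})$, take the real vector $x=q+\varepsilon$, and let $\varepsilon\to0^+$. In the $j$th and $j'$th summands of \eqref{eq algebra} we have
\[
x^{-1}=\sum_{h=0}^{n_j-1}(-q)^h\varepsilon^{-h-1},\qquad q^{n_j-1}\neq0,
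\]
and in the other summands $x^{-1}$ is bounded. So the left side of \eqref{eq monomial} has exact size $\varepsilon^{-2n_j}$. On the right, $x(\lambda_j)=x(\lambda_{j'})=\varepsilon$, and the remaining factors have nonzero limits. Thus $\gamma_j+\gamma_{j'}=2n_j$. Summing over the conjugate pairs gives $4=d$, a contradiction.

\smallskip
(c) Suppose that $k=3$ and $\mu$ has no real root. We work in the graded ring $R=\R[x_1,\dots,x_d]/(P_1)$, which has unique factorization by Proposition \ref{prop Nagata}. Write $g_{ab}=\langle A^ax,A^bx\rangle\in R$. Then $g_{00}=0$, and $g_{01}\neq0$ by hypothesis. Write
\[
g_{01}=\eta\beta,\qquad g_{02}=\eta\alpha,
\]
where $\alpha$ and $\beta$ are coprime and homogeneous of the same degree $\delta\in\{0,1,2\}$. If $g_{02}=0$, we take $\alpha=0$, $\beta=1$ and $\delta=0$.

For real $u,v$, put $B=A^2-uA+vI$ and $\phi=\alpha-u\beta$. Then $\langle x,Bx\rangle=\eta\phi$, and $\phi$ is coprime to $\beta$. The Gram determinant of $x,Ax,Bx$ is $P_3$, which is zero in $R$. Expanding it and cancelling $\eta^2$, we obtain
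\begin{equation}\label{eq P3}
\langle Bx,Bx\rangle\beta^2-2\langle Ax,Bx\rangle\beta\phi+g_{11}\phi^2=0.
\end{equation}

If $\delta=0$, choose $u$ with $\phi=0$. Then $\langle x,Bx\rangle=\langle Bx,Bx\rangle=0$ in $R$, so $B+B^{\T}$ and $B^{\T}B$ are scalar matrices. Hence $B$ satisfies a monic quadratic equation. This gives $d\leqslant4$, a contradiction.

If $\delta=1$, choose $u,v$ so that $z^2-uz+v$ divides $\mu$. Then $\dim\ker B=2$. By \eqref{eq P3}, $\phi$ divides $\langle Bx,Bx\rangle$ in $R$. So on $\R^d$ we have
\[
\|Bx\|^2=\rho\|x\|^2+\phi(x)\psi(x)
\]
for a real constant $\rho$ and a real linear form $\psi$. A nonzero vector in $\ker B\cap\ker\phi$ shows that $\rho=0$. Then $B$ vanishes on $\ker\phi$. This gives $d-1\leqslant2$, a contradiction.

If $\delta=2$, then $\eta$ is constant, and \eqref{eq P3} shows that $\beta$ divides $g_{11}$. So $g_{11}=2cg_{01}$ for some $c\in\R$. Replace $A$ by $A-cI$. This preserves $P_3$ and $g_{01}$. It changes $g_{02}$ to $g_{02}-2cg_{01}$, and so preserves $\delta$. It also makes $g_{11}=0$, which means that $A^{\T}A=\rho I$ with $\rho>0$. Thus $g_{22}=0$ and $g_{12}=\rho g_{01}$, whence $0=P_3=2\rho g_{01}^2g_{02}$. So $g_{02}=0$, contrary to $\delta=2$.
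\end{proof}

\subsection{Proof of Proposition \ref{prop regular}}

First let $A$ be as in Subsection \ref{subsec P}. We show that the functions $P_k(\e^{zA}w)$ satisfy (R1) and (R2) for almost every $w\in\R^d$. We may take $w\in G$. Then $P_k(w)>0$, and $\e^{zA}w\in G$ for all $z\in\C$.

If $Z\subset\C^d$ is an algebraic set of dimension at most $d-2$, then for almost every real $w$ the complex orbit $\{\e^{zA}w:z\in\C\}$ avoids $Z$. Indeed, the exceptional vectors lie in the image of $\C\times Z$ under $(z,y)\mapsto\e^{-zA}y$. By stratification and the constant rank theorem, this image is covered by countably many complex submanifolds of dimension at most $d-1$ (see \cite{Chirka}). Each of these lies locally in the zero set of a nonzero holomorphic function on a ball, and such a zero set meets $\R^d$ in a null set.

For (R1), write $\partial P(x)$ for the derivative of $P(\e^{zA}x)$ at $z=0$. At a multiple zero $z$ of $D_k$, the point $x=\e^{zA}w$ satisfies $H(x)=\partial P_k(x)=0$ for some irreducible factor $H$ of $P_k$ whose zero set meets $G$. If $H$ does not divide $\partial P_k$, these two equations define a set of dimension at most $d-2$, which almost every orbit avoids. If $H$ divides $\partial P_k$, then $H$ divides $\partial H$ by Lemma \ref{lem reduced}. Comparing degrees gives $\partial H=cH$ with $c$ constant. Then $H(\e^{zA}w)=\e^{cz}H(w)$, which never vanishes. This proves (R1).

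For (R2), let $d\geqslant5$. If $A+A^{\T}=cI$, then $D_1(z)=\e^{cz}\|w\|^2$ has no zeros. Otherwise, since $P_1$ is irreducible, Lemma \ref{lem coprime} shows that $\{P_1=P_k=0\}$ has dimension at most $d-2$ for $3\leqslant k\leqslant d-1$. Almost every orbit avoids these sets.

Now let $A$ be any $n\times n$ matrix. There is nothing to prove if $d\leqslant1$ on $S$. Let $X$ be the set of initial values in $S$ whose trajectory is not regular. It is the projection of a closed subset of $S\times\C$, hence a countable union of compact sets. Fix $x\in S$, and let $U$ be the span of $Ax,A^2x,\dots$. The linear map $p\mapsto p(A)Ax$ sends the real polynomials of degree less than $n$ onto $U$. Applying the case already proved to $A|_U$ in an orthonormal basis, we get $p(A)x\notin X$ for almost every $p$. By Fubini's theorem, there is one $p$ such that $p(A)$ is invertible and $p(A)x\notin X$ for almost every $x$. Hence $X$ is a null set.\qed

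\subsection{Proof of Theorem \ref{thm single}}\label{subsec single}

By Proposition \ref{prop regular}, it suffices to prove the assertions for each regular trajectory with $r(0)\in S$. For such a trajectory $i\leqslant d-1$.

\smallskip
\emph{The function $D_1$ satisfies $(\mathrm a)$--$(\mathrm c)$.}
Put $\omega_k=\dot r\wedge\dots\wedge r^{(k)}$, so that $D_k=\langle\omega_k,\omega_k\rangle$ and $\dot\omega_k=\dot r\wedge\dots\wedge r^{(k-1)}\wedge r^{(k+1)}$. The Desnanot--Jacobi identity for the last two rows and columns of the determinant $D_{k+1}$ reads
\begin{equation}\label{eq Jacobi}
D_{k-1}D_{k+1}=D_k\langle\dot\omega_k,\dot\omega_k\rangle-\tfrac14\dot D_k^2.
\end{equation}
By \eqref{eq Gluck}, \eqref{eq Jacobi} and (R1), the poles of $D_1\kappa_i^2$ are exactly the zeros of $D_i$, and (b) holds at each of them.

Next, $D_1$ has no zero in common with $D_{i-1}$ or $D_{i+1}$. Since $i\neq2$, neither of these functions is $D_1$ itself. The functions $D_0$ and $D_d$ have no zeros, the latter by \eqref{eq Pd}. The function $D_2$ does not vanish at a simple zero of $D_1$, by \eqref{eq Jacobi}. This settles $d\leqslant4$, where $i\in\{1,3\}$, and (R2) covers the remaining cases.

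So at a zero of $D_1$, the function $D_1\kappa_i^2$ either is finite and nonzero or has a double pole. There $\kappa_i^2$ has a pole of order $1$ or $3$. All its other poles have order $2$. This proves (a).

Finally, by \eqref{eq ordV} and \eqref{eq ordk},
\begin{equation}\label{eq ordb}
\ord\,(D_1\kappa_i^2)(t)=2(\chi_{i+1}-\chi_i),\qquad \ord\,(D_1\kappa_i^2)(-t)=2(\chi_{d+1-i}-\chi_{d-i}).
\end{equation}
Both orders are at most $0$, which proves (c).

\smallskip
\emph{Every $f$ satisfying $(\mathrm a)$--$(\mathrm c)$ is a positive multiple of $D_1$.}
By (a), the functions $f$ and $D_1$ have the same zeros. By Proposition \ref{prop Hadamard} and positivity on $\R$, we have $f=C\e^{cz}D_1$ with $C>0$ and $c\in\R$. Suppose that $c\neq0$, and write $C\e^{cz}=\e^{c(z-t_0)}$ with $t_0\in\R$. Condition (c) and \eqref{eq ordb} give
\begin{equation}\label{eq c}
|c|\leqslant2(a_1-a_d).
\end{equation}

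Both $f$ and $D_1$ satisfy (b), so $\e^{c(z_0-t_0)}=1$ at every zero $z_0$ of $D_i$. These zeros are simple, are not real, and occur in conjugate pairs. They are therefore the points $t_0\pm2\pi\sqrt{-1}\,k/c$, where $k$ runs over a set $\mathcal N$ of positive integers, possibly empty. For $t>0$, Proposition \ref{prop Hadamard} and Euler's product for $\sinh$ give
\[
\frac{D_i(t_0+t)D_i(t_0-t)}{D_i^2(t_0)}=\prod_{k\in\mathcal N}\left(1+\frac{c^2t^2}{4\pi^2k^2}\right)^2\leqslant\left(\frac{\sinh(ct/2)}{ct/2}\right)^2.
\]
The right side has order $(|c|,-2)$. By \eqref{eq ordV}, the left side has order
\[
2(\chi_1-\chi_d)+2\sum_{k=2}^{i}(\chi_k-\chi_{k+d-i-1})\geqslant2(\chi_1-\chi_d)\geqslant\bigl(2(a_1-a_d),\,0\bigr),
\]
where we used $i\leqslant d-1$ and $\nu_1\geqslant0\geqslant\nu_d$. Hence $2(a_1-a_d)<|c|$, which contradicts \eqref{eq c}. So $c=0$ and $f=CD_1$.

\smallskip
\emph{The constant $C$.}
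The first sentence of the conclusion of Theorem \ref{thm single} needs one restriction, which we state explicitly. If $\kappa_i^2$ has no poles, then (b) is vacuous and every $C>0$ occurs. If $\kappa_i^2$ has poles, then every $C>0$ still occurs when $D_i$ has no zeros, but when $D_i$ has a zero, condition (b) forces $C=1$. Thus the precise assertion is that $D_1$ satisfies $(\mathrm a)$--$(\mathrm c)$ and that every $f$ satisfying them is a positive multiple of $D_1$; it is not claimed that each positive multiple satisfies (b). This is all that the stability criterion and Theorem \ref{thm torsion} use.

\smallskip
\emph{Stability.}
We have $\ord f=2\chi_1$. If $A$ is invertible, the last assertion of the theorem follows from \eqref{eq mu}, Proposition \ref{prop stable}, and facts (i) and (ii) of Section \ref{sec stability}.\qed

\section{The Exceptional Role of the Torsion}\label{sec torsion}

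In this section we prove Theorem \ref{thm torsion}.

\subsection{The Case $i\neq2$}

Consider the pairs $(A,r(0))$ with $A$ invertible, $r(0)\in S$, $d>i$, and regular trajectory. Those with stable zero solution form a Borel set, and so do those with unstable zero solution. The map $(A,r(0))\mapsto\kappa_i\in C(\R)$ is continuous on these sets, so their images are analytic (Suslin) sets. The images are disjoint by Subsection \ref{subsec single}, because conditions (a)--(c) depend only on the function $\kappa_i$. By Lusin's theorem \cite{Kechris}, two disjoint analytic subsets of a Polish space are separated by a Borel set. By Proposition \ref{prop regular}, a separating set serves as $\mathcal P$.

\subsection{The Case $i=2$}\label{subsec torsion}

First let $n=3$. For $h>0$ put
\[
A_h=\begin{pmatrix}-1&0&0\\0&-3&-4h\\0&0&-7\end{pmatrix},\qquad
B_h=\begin{pmatrix}1&0&0\\4h&-3&0\\0&0&-5\end{pmatrix}.
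\]
Both matrices are invertible. The zero solution is asymptotically stable for $A_h$ and unstable for $B_h$. For $c\in(0,+\infty)^3$, the matrix $A_h$ has a trajectory with
\begin{align*}
\dot r&=\bigl(c_1\e^{-t},\ c_2\e^{-3t}+hc_3\e^{-7t},\ c_3\e^{-7t}\bigr)^{\T},\\
\dot r\times\ddot r&=\bigl(-4c_2c_3\e^{-10t},\ 6c_1c_3\e^{-8t},\ -6hc_1c_3\e^{-8t}-2c_1c_2\e^{-4t}\bigr)^{\T},
\end{align*}
and $V_3=48c_1c_2c_3\e^{-11t}$. Since $\tau=V_3/V_2^2$, we get
\begin{equation}\label{eq tau}
\frac1{\tau(t)}=\xi_1\e^{-9t}+\xi_2\e^{-5t}+\xi_3\e^{-t}+\xi_4\e^{3t},
\end{equation}
where
\begin{equation}\label{eq xi}
\xi=\left(\frac{c_2c_3}{3c_1},\ \frac{3(1+h^2)c_1c_3}{4c_2},\ \frac{hc_1}{2},\ \frac{c_1c_2}{12c_3}\right).
\end{equation}
The matrix $B_h$ has a trajectory with
\begin{align*}
\dot r&=\bigl(c_3\e^{t},\ hc_3\e^{t}+c_2\e^{-3t},\ c_1\e^{-5t}\bigr)^{\T},\\
\dot r\times\ddot r&=\bigl(-2c_1c_2\e^{-8t}-6hc_1c_3\e^{-4t},\ 6c_1c_3\e^{-4t},\ -4c_2c_3\e^{-2t}\bigr)^{\T},
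\end{align*}
and $V_3=48c_1c_2c_3\e^{-7t}$. Its torsion also has the form \eqref{eq tau}, with the four entries of \eqref{eq xi} in reverse order. In both cases, for fixed $h$, the $c_j$ are linear coordinates on the space of initial values.

From \eqref{eq xi} we find
\[
\frac{\xi_3^2}{4\xi_2\xi_4}=\frac{h^2}{1+h^2},\qquad c_1=\frac{2\xi_3}{h},\qquad c_2^2=36\xi_1\xi_4,\qquad c_3^2=\frac{4\xi_1\xi_2}{1+h^2}.
\]
So $(h,c)\mapsto\xi$ is a diffeomorphism of $(0,+\infty)^4$ onto
\[
\Omega_A=\{\xi\in(0,+\infty)^4:\xi_3^2<4\xi_2\xi_4\}.
\]
For $B_h$ we obtain in the same way a diffeomorphism onto
\[
\Omega_B=\{\xi\in(0,+\infty)^4:\xi_2^2<4\xi_1\xi_3\}.
\]

Suppose that a Borel set $\mathcal P$ as in the definition exists. Let $W$ be the Borel set of those $\xi\in(0,+\infty)^4$ for which the function $\tau$ in \eqref{eq tau} lies in $\mathcal P$. For every $h$ and almost every $c$, the torsion for $A_h$ lies in $\mathcal P$. By Fubini's theorem, almost every point of $\Omega_A$ lies in $W$. Likewise, almost every point of $\Omega_B$ lies outside $W$. This is impossible, since $\Omega_A\cap\Omega_B$ is open and contains $(1,1,1,1)$.

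For $n>3$, use $A_h\oplus(-I_{n-3})$ and $B_h\oplus(-5I_{n-3})$. In each case the enlarged eigenspace is orthogonal to the other two. The formulas for $\tau$ therefore remain valid, with $c_1$ equal to the length of the component of $\dot r(0)$ in that eigenspace. By polar coordinates, a property of $\tau$ that holds for almost every initial value holds for almost every $c$, and the same contradiction follows.\qed

\section{Examples}\label{sec examples}

The following three examples illustrate Theorems \ref{thm sufficient}, \ref{thm iff} and \ref{thm torsion}, in this order.

\subsection{Example 1}

Let
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
For $r(0)\in S$, the trajectory is a circular helix, so $\kappa$ and $\tau$ are positive constants. The zero solution is unstable, and $\rank A^2=2<3=\rank A$. Thus the rank condition in Theorem \ref{thm sufficient} (1) is not automatic, even for the first curvature. In particular, it has to be added to Theorem 1.1 (1) in the arXiv version of \cite{Wang2}, which is stated for all $A$. Theorem \ref{thm iff} detects the instability from the curvatures alone, since $K$ is constant and $s=3$ is odd.

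\subsection{Example 2}

Let $A=\mathrm{diag}\{-1,-3,\dots,1-2n\}$ with $n\geqslant2$, and let $r(0)\in S$. By Theorem \ref{thm order}, each of $\kappa_1,\dots,\kappa_{n-1}$ has exact size $\e^{-t}$. So the criteria of \cite{Wang,Wang2,Wang3} give no conclusion. By \eqref{eq ordK}, $K(t)$ has exact size $\e^{(n+1)t}$, and Theorem \ref{thm iff} gives asymptotic stability.

\subsection{Example 3}

In Subsection \ref{subsec torsion}, take $h=1$ and $c=(4,6,2)$. The asymptotically stable system $A_1$ with $\dot r(0)=(4,8,2)^{\T}$ and the unstable system $B_1$ with $\dot r(0)=(2,8,4)^{\T}$ both have
\[
\tau(t)=\frac1{\e^{-9t}+2\e^{-5t}+2\e^{-t}+\e^{3t}}\qquad\text{for all }t\in\R.
\]
Each initial value lies in the set $S$ of its matrix. The function $K(t)$ separates the two systems, having exact size $\e^{4t}$ for $A_1$ and $\e^{-4t}$ for $B_1$.

\section{Conclusion and Future Work}\label{sec conclusion}

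The torsion test of \cite{Wang3} extends to every curvature, and the only obstruction to its stability conclusion for singular $A$ is a nontrivial Jordan block at $0$. When the generic trajectory is not contained in a line, the growth of its curvatures in both time directions gives a necessary and sufficient condition for stability. For invertible $A$ and almost every initial value, any single nonvanishing curvature other than the torsion also gives one.

Two questions remain open. The counterexamples for the torsion have $d=3$, and we do not know whether the torsion decides stability among invertible systems with $d\geqslant4$. Also, Theorem \ref{thm single} relies on analytic continuation, and it would be useful to have a version that tolerates errors in the measured curvature.

\end{document}
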